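# The Price of Linear Policies in Instantaneously Constrained Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how much is lost when an instantaneously constrained linear-quadratic problem is solved over linear policies. Suppose some input sequence satisfies a symmetric constraint at every step, from a given initial state in $\mathbb R^n$. We show that a static gain then has no larger cost and exceeds the constraint by a factor of at most $O(n\log n)$. This holds whatever the plant, the constraint and the number of inputs. A factor $n/2-1$ can be necessary, even if the cost may grow by any prescribed multiple. Memory changes the answer. A linear policy with $O(n\log\tau)$ internal states, where $\tau$ measures the duration of the transient, attains the factor $16\sqrt n$, again at no extra cost. Further memory helps very little: on one single-input plant, every linear policy with $N$ internal states and finite cost loses a factor $\Omega(\sqrt n/\log(n+N))$.**

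## I. Introduction

Policy optimization searches over a parametric class, and in linear-quadratic control the usual class consists of the gains $a_t=Kz_t$. Without constraints this restriction is free. With constraints imposed at every time step, the optimal controller is nonlinear in general [2].

Li, Fridovich-Keil, Sojoudi and Tomlin [1] motivate instantaneously constrained reinforcement learning with a problem of this kind. Their Example 1 fixes an initial state and optimizes a quadratic cost over gains, subject to a constraint at every step. Their Remark 1 observes that the duality theory they use covers unrestricted policies only. This suggests a question that comes before any learning algorithm: *how far can the best linear policy be from the best input sequence?*

The closest earlier work designs constrained gains through invariant ellipsoids [3–5]. These designs rest on sufficient conditions. An example of Feron, reproduced in [6], shows that an ellipsoid can overestimate a peak by a factor approaching $2n-1$. That loss belongs to the certificate, since the trajectory in the example has a small peak. In the related problem of rejecting persistent disturbances, optimal linear state feedback can require arbitrarily high order [7]. Guarantees for safe learning, such as those of [8], use a linear controller as the benchmark. We know of no published bound, in terms of the dimension alone, on what linear policies themselves lose when cost and constraint are considered together.

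We show that, up to logarithmic factors, the loss is $n$ for static gains and $\sqrt n$ for linear policies with a moderate amount of memory. Both upper bounds replace a given trajectory by a linear one without increasing its cost. Both lower bounds apply to all linear policies, however they are designed.

Several tools are borrowed. The use of the Borsuk–Ulam theorem on Blaschke products is due to Fisher and Micchelli [9]. We also use the comparison of peak and RMS gains of Boyd and Doyle [10]. Our policy with memory projects a Markov operator in an occupancy-weighted norm, as in the analysis of temporal-difference learning [11]. The last lower bound adapts Fourier-analytic ideas of Pisier and Bourgain, for which see [12].

Section II states the problem. Sections III and IV give the upper bounds, and Section V gives the hard examples. Section VI lists what remains open. All proofs are in the Appendix.

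## II. From Input Sequences to Linear Policies

Consider the plant
$$z_{t+1}=Az_t+Ba_t,\qquad z_t\in\mathbb R^n,\quad a_t\in\mathbb R^m,\tag{1}$$
with a given initial state $z_0$. A *trajectory* is a sequence $w_t=(z_t,a_t)$ satisfying (1). Its cost and peak are
$$J(w)=\sum_{t\ge0}\big(z_t^\top Qz_t+a_t^\top Ra_t\big),\qquad \operatorname{peak}(w)=\sup_{t\ge0}\|w_t\|.$$
The instantaneous constraint is $\operatorname{peak}(w)\le1$. We make the following assumption throughout.

**Assumption 1.** *The pair $(A,B)$ is stabilizable, $Q$ and $R$ are positive definite, and $\|\cdot\|$ is a seminorm on $\mathbb R^{n+m}$.*

A seminorm covers any finite collection of constraints $|c^\top z_t+d^\top a_t|\le1$, such as actuator limits and speed limits.

A *reference* is a trajectory from $z_0$ with finite cost and peak at most one. The constrained optimum is an example. The *duration* of a reference is
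$$\tau=\max\Big\{2,\ \sum_{t\ge0}\|w_t\|^2\Big\}.$$
If $\|w\|^2$ is at most $\kappa$ times the stage cost, then $\tau\le\max\{2,\kappa J(w)\}$.

A *linear policy with memory $N$* has the form
$$a_t=Kz_t+G\xi_t,\qquad \xi_{t+1}=\Lambda\xi_t+Hz_t,\qquad \xi_t\in\mathbb R^N.\tag{2}$$
The matrices and $\xi_0$ may depend on all the problem data, including $z_0$. Static gains are the case $N=0$.

**Problem 1.** *Given a reference $w$, a memory size $N$ and a number $\beta\ge1$, how small can the peak of a policy (2) be if its cost is at most $\beta J(w)$?*

The cost is undiscounted, as in Example 1 of [1]. Unlike the constraint in that example, ours is symmetric. Both choices are needed for static gains to admit any guarantee.

**Example 1.** Let $z_{t+1}=-2z_t+a_t$ and $z_0=M>0$, with the one-sided constraint $a_t\le1$. The inputs $0,-4M,0,0,\dots$ are feasible and reach the origin. Every gain with finite cost has $K>1$, so $a_0>M$. The violation is therefore unbounded in $M$.

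Next, discount the cost by $\gamma\in(0,1)$. Take $1<\lambda<\gamma^{-1/2}$, the plant $z_{t+1}=\lambda z_t+a_t$, the constraint $|z_t|\le1$, $R=1$ and $z_0=\lambda^{-T}$. Waiting $T$ steps and then moving to the origin costs at most
$$z_0^2\big[Q/(1-\gamma\lambda^2)+\lambda^2(\gamma\lambda^2)^T\big].$$
Every gain with finite peak costs at least $(\lambda-1)^2z_0^2$. The ratio is unbounded as $Q\to0$ and $T\to\infty$. ■

## III. Static Gains

**Proposition 1.** *For every reference $w$ there is a stabilizing gain $K$ whose trajectory $w^K$ from $z_0$ satisfies*
$$J(w^K)\le J(w),\qquad \operatorname{peak}(w^K)\le(2n+1)\big(5+\ln(2n+1)\big).$$

Equivalently, if a trajectory satisfies the constraint with a margin of this factor, then some gain satisfies the original constraint at no larger cost.

The proof projects each coordinate of $w$ onto one common space of exponential sums, of dimension at most $n$. An orthogonal projection cannot increase the cost, but it usually destroys the dynamics (1). We show that the obstruction is a single vector in $\mathbb R^n$. The Borsuk–Ulam theorem then provides a space for which this vector vanishes.

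**Remark 1.** Consider the undiscounted form of the clipped surrogate of [1], with the constraint relaxed by the factor in Proposition 1. Both penalty terms vanish at $K$. Hence, for all multipliers and penalty coefficients, the best surrogate reward over gains is at least the optimal reward of the original constrained problem.

## IV. Policies with Memory

**Proposition 2.** *For every reference $w$ of duration $\tau$ there is a stabilizing linear policy with memory $N\le n\lceil\log_2\tau\rceil+1$ whose trajectory $\tilde w$ satisfies*
$$J(\tilde w)\le J(w),\qquad \operatorname{peak}(\tilde w)\le16\sqrt n .$$

The policy is a cascade of least-squares models of the reference, one for each time scale $2^k$. Each model contributes $O(\sqrt n)$ to the peak. At time $t$, these contributions decay geometrically as $2^k$ moves away from $t$, apart from that of the last model. The number of models therefore does not enter the bound.

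## V. Hard Examples

In both examples $n\ge2$, $k=\lfloor n/2\rfloor$, and the state is $x\in\mathbb C^k\cong\mathbb R^{2k}$. If $n$ is odd, we add a coordinate that starts at zero, is mapped to zero, and has unit cost weight.

In the first example, $k$ decaying oscillations must be tracked with one shared budget. Given $\beta\ge1$, put
$$C=(2n+1)^{2n},\qquad M=\lceil18\beta n^3C^2\rceil,\qquad \lambda_j=\sqrt{1-M^{-2j}}\;e^{i\pi(j-1/2)/k}.$$
The input $a\in\mathbb C^k$ is the tracking error. The dynamics, seminorm and stage cost are
$$x_j(t+1)=\lambda_jx_j(t),\qquad \|(x,a)\|=\sum_{j=1}^k|x_j-a_j|,\qquad \sum_{j=1}^kM^{-2j}\Big(|a_j|^2+\frac{|x_j|^2}{M}\Big),\tag{3}$$
with $x_j(0)=1$. An input sequence can track the oscillations one after another. A gain of comparable cost must track all of them from the start.

**Proposition 3.** *Instance (3) has a reference $w$ with $\log\tau=O(n^2\log n+n\log\beta)$ such that every linear policy with memory $N$ and cost at most $\beta J(w)$ has peak at least*
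$$\frac{n-N}{2}-1 .$$

On this instance, Proposition 2 reduces the peak to $16\sqrt n$ with memory polynomial in $n$ and $\log\beta$. Thus memory gives a real improvement over static gains.

In the second example, one bounded actuator must stabilize $k$ slightly unstable oscillators. Put $P=3^k$, $\theta_j=2\pi/3^j$ and $r=1-1/(16kP)$, and let
$$x_j(t+1)=r^{-1}e^{i\theta_j}\big(x_j(t)-(1-r)a_t\big),\qquad a_t\in\mathbb R,\qquad \|(x,a)\|=|a|,\tag{4}$$
with $Q=I$ and $R=1$. The $2k$ oscillator eigenvalues are distinct and each is excited by the input, so Assumption 1 holds.

**Proposition 4.** *For a suitable initial state, instance (4) has a reference with $\log\tau=O(n)$, and every linear policy with memory $N$ and finite cost has peak at least*
$$\frac{\sqrt n}{50\log_2(n+N)} .$$

Polynomial memory therefore improves on Proposition 2 by at most a logarithmic factor in the worst case. Reaching a constant factor requires $2^{\Omega(\sqrt n)}$ internal states.

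**Remark 2.** Propositions 3 and 4 concern the policy class. They apply to every algorithm that searches within it, including the method of [1] under any schedule of multipliers and penalties.

## VI. Conclusion

For symmetric instantaneous constraints, the worst-case loss of a static gain lies between $n/2-1$ and $O(n\log n)$. It remains $\Omega(n)$ with up to $n/2$ internal states. With $O(n\log\tau)$ internal states it falls to $O(\sqrt n)$, which is nearly the limit for polynomial memory.

We have not closed the two logarithmic gaps, nor removed the dependence on $\tau$ from the memory bound. Proposition 1 is an existence result, and gives neither an efficient algorithm nor a bound on the size of $K$. All results concern a noiseless plant and one initial state.

## Appendix

We identify a square-summable sequence $(y_t)$ with the function $\sum_ty_t\zeta^t\in H^2$. A real Blaschke product of degree $d$ is a function
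$$b(\zeta)=\sum_{s\ge0}b_s\zeta^s=\pm\frac{\zeta^dq(1/\zeta)}{q(\zeta)},$$
where $q$ is a real polynomial of degree at most $d$, with $q(0)=1$ and no zero in the closed unit disk. We use three known facts.

- **(F1)** [13] We have $|b|=1$ on the unit circle and $\sum_ssb_s^2=d$. The orthogonal complement of $bH^2$ in $H^2$ is $\{X/q:\deg X<d\}$.
- **(F2)** (Carathéodory–Fejér, see [13]) Among the bounded analytic functions on the disk whose first $n+1$ Taylor coefficients form a given nonzero vector, exactly one has least supremum norm. It is a constant multiple of a Blaschke product of degree at most $n$.
- **(F3)** [10] If $f=\sum_sf_s\zeta^s$ is rational of degree at most $n$, with no pole in the closed disk, then $\sum_s|f_s|\le(2n+1)\max_{|\zeta|=1}|f(\zeta)|$.

Proposition 1 rests on two lemmas. The first follows the method of [9].

**Lemma 1.** *For every square-summable sequence $z_s\in\mathbb R^n$ there is a real Blaschke product $b$ of degree at most $n$ with $\sum_sb_sz_s=0$.*

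*Proof.* For $c$ in the unit sphere of $\mathbb R^{n+1}$, let $F_c$ be the function in (F2). By uniqueness, $F_c$ has real coefficients and $F_{-c}=-F_c$. The least supremum norm is a norm of $c$, so it is continuous.

If $c_i\to c$, every locally uniform limit of a subsequence of $F_{c_i}$ has initial coefficients $c$ and norm at most $\|F_c\|_\infty$. It therefore equals $F_c$. By Montel's theorem, each Taylor coefficient of $b^c=F_c/\|F_c\|_\infty$ is continuous in $c$.

Since $\sum_s(b^c_s)^2=1$ and $(z_s)$ is square-summable, the map $c\mapsto\sum_sb_s^cz_s\in\mathbb R^n$ is continuous. It is also odd, so it has a zero by the Borsuk–Ulam theorem. □

**Lemma 2.** *Let $b$ be a real Blaschke product of degree at most $n$, and let $\Pi$ be the orthogonal projection onto $(bH^2)^\perp$. For every $t$,*
$$\sum_s|\Pi_{ts}|\le\alpha_n:=(2n+1)\big(4+\ln(2n+1)\big).$$

*Proof.* Let $T$ denote multiplication by $b$, which is an isometry. Then $\Pi=I-TT^*$. This matrix is symmetric, so its row $t$ is the function
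$$\Pi\zeta^t=\zeta^t-b(\zeta)\sum_{s\le t}b_s\zeta^{t-s}.$$
By (F1), this function is rational of degree at most $n$. By (F3), it suffices to bound the partial sum $\sigma_t=\sum_{s\le t}b_s\zeta^s$ by $3+\ln(2n+1)$ on the circle.

Let $h=\lceil(t+1)/n\rceil$, and let $V$ be the average of $\sigma_t,\dots,\sigma_{t+h-1}$. By Cauchy–Schwarz and (F1),
$$|V-\sigma_t|\le\sum_{t<s<t+h}|b_s|\le\sqrt{\frac{(h-1)n}{t+1}}\le1.$$
The function $V$ is the convolution of $b$ with the de la Vallée Poussin kernel
$$\frac{\sin((2t+h)\theta/2)\,\sin(h\theta/2)}{h\sin^2(\theta/2)}.$$
On $(0,\pi]$ this kernel is bounded in modulus by $\min\{2t+h,\ \pi/\theta,\ \pi^2/(h\theta^2)\}$. Integrate against $d\theta/\pi$, splitting at $\pi/(2t+h)$ and $\pi/h$. This gives
$$|V|\le2+\ln\frac{2t+h}{h}\le2+\ln(2n+1).\qquad\square$$

*Proof of Proposition 1.* If $z_0=0$, or if $w$ is the unconstrained optimum, the LQR gain suffices. Otherwise, mixing $w$ with a small multiple of the LQR trajectory strictly lowers its cost and raises its peak arbitrarily little. Cost and peak are continuous on $\ell^2$. It is therefore enough to prove the following for every finite-cost trajectory $w$: there is an $\ell^2$-limit $\tilde w$ of trajectories of stabilizing gains such that
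$$J(\tilde w)\le J(w),\qquad\operatorname{peak}(\tilde w)\le\alpha_n\operatorname{peak}(w).\tag{5}$$

*Step 1: a cyclic gain.* We follow the proof of Heymann's lemma in [14]. Among all trajectories from $z_0$, take one with a longest linearly independent initial segment $z_0^\circ,\dots,z_{\nu-1}^\circ$. Let $\mathcal V$ be its span. Maximality gives $Az^\circ_{\nu-1}+Ba\in\mathcal V$ for every $a$. Hence $\operatorname{im}B\subseteq\mathcal V$ and $A\mathcal V\subseteq\mathcal V$, and all trajectories from $z_0$ stay in $\mathcal V$.

By stabilizability, the map induced by $A$ on $\mathbb R^n/\mathcal V$ is stable. So any extension of a gain that stabilizes $\mathcal V$ is stabilizing. Since $\alpha_n$ increases with $n$, we may assume $\mathcal V=\mathbb R^n$. Setting $K^\circ z_t^\circ=a_t^\circ$ for $t<n$ defines a gain whose states from $z_0$ span $\mathbb R^n$.

*Step 2: projection.* Apply Lemma 1 to the states of $w$. Let $\tilde w=\Pi w=w-TT^*w$, with the operators acting on each coordinate.

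The sequence $(T^*w)_t=\sum_sb_sw_{t+s}$ satisfies (1), and its initial state is $\sum_sb_sz_s=0$. Delaying a trajectory that starts at zero gives another such trajectory. Thus $TT^*w$ is a trajectory from zero, and $\tilde w$ is a trajectory from $z_0$.

The projection $\Pi$ is an $\ell^2$-contraction and commutes with constant matrices. This gives the cost bound in (5). Lemma 2 gives the peak bound.

*Step 3: approximation by gains.* Consider triples $(X,Y,q)$ of real polynomials with values in $\mathbb R^n$, $\mathbb R^m$ and $\mathbb R$, such that
$$\deg X,\deg Y<n,\qquad\deg q\le n,\qquad q(0)=1,\qquad X-qz_0=\zeta(AX+BY).\tag{6}$$
The last equation says that $(X,Y)/q$ is the generating series of a trajectory from $z_0$. The solutions of (6) form an affine space.

By (F1), $\tilde w$ gives a solution $(X_0,Y_0,q_0)$ in which $q_0$ has no zero in the closed disk. The gain $K^\circ$ gives a solution $(X_1,Y_1,q_1)$ with $q_1=\det(I-\zeta(A+BK^\circ))$. The $n$ coefficient vectors of $X_1$ are independent, because the states generated by $K^\circ$ span $\mathbb R^n$.

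Let $(X_s,Y_s,q_s)$, $0\le s\le1$, be the segment between these two solutions. The determinant of the coefficient matrix of $X_s$ is a polynomial in $s$ that is nonzero at $s=1$. It is therefore nonzero for all small $s>0$, and for such $s$ there is a matrix $K_s$ with $Y_s=K_sX_s$.

For small $s$, the polynomial $q_s$ has no zero in the closed disk. As $s\to0$, the functions $(X_s,Y_s)/q_s$ converge uniformly there to $(X_0,Y_0)/q_0$. So the trajectories of $K_s$ converge to $\tilde w$ in $\ell^2$. The states of each such trajectory span $\mathbb R^n$ and tend to zero, so $K_s$ is stabilizing. □

*Proof of Proposition 2.* Let $L=\lceil\log_2\tau\rceil$. Put $\delta_k=2^{-k}$ for $0\le k<L$, and $\delta_L=0$. Consider a Markov chain on the stages $0,\dots,L$. It starts at $0$, and at each step it moves from $k$ to $k+1$ with probability $\delta_k$ and otherwise stays. Let $\mu_k(s)$ be the probability of stage $k$ at time $s$. The expected time spent in a stage $k<L$ is $2^k$, and $\tau\le2^L$. Hence
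$$\sum_s\mu_k(s)\|w_s\|^2\le2^k\qquad(0\le k\le L).\tag{7}$$

*Step 1: the policy.* Let $\mathcal H$ be the Hilbert space of real arrays $p(s,k)$, supported where $\mu_k(s)>0$, with norm
$$|p|^2=\sum_{s,k}\frac{p(s,k)^2}{\mu_k(s)}.$$
Write $p^k$ for the part of $p$ in stage $k$. Define $U$ by $(Up)(0,k)=0$ and
$$(Up)(s+1,k)=(1-\delta_k)p(s,k)+\delta_{k-1}p(s,k-1),$$
where terms with index $-1$ are zero. The probabilities $\mu_k(s)$ obey the same recursion. Cauchy–Schwarz therefore gives
$$|(Up)^k|^2\le(1-\delta_k)|p^k|^2+\delta_{k-1}|p^{k-1}|^2.\tag{8}$$
Summing over $k$ shows that $U$ is a contraction. The indicator $o$ of $(0,0)$ is a unit vector orthogonal to the range of $U$. Thus $UU^*+oo^*\preceq I$.

Put $w[p]=(z[p],a[p])=\sum_{s,k}p(s,k)w_s$. By (1), $z[Up]=Az[p]+Ba[p]$. For a linear functional $\varphi$ on $\mathbb R^{n+m}$ we have $\varphi(w[p])=\langle p,f_\varphi\rangle$, where
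$$f_\varphi(s,k)=\mu_k(s)\varphi(w_s),\qquad|f_\varphi|^2=\sum_s\varphi(w_s)^2.$$
Let $\Pi$ now be the orthogonal projection onto the span of all $f_\varphi^k$ for which $\varphi$ depends only on the state. It acts on each stage separately, with rank at most $n$, and with rank at most one on stage $0$. It satisfies $z[\Pi p]=z[p]$. Define
$$p_0=\Pi o,\qquad p_{t+1}=\Pi Up_t,\qquad\tilde w_t=w[p_t].$$
Then $\tilde w$ is a trajectory from $z_0$. It is generated by a policy (2) with $\xi_t=p_t$, whose memory is at most $nL+1$.

*Step 2: cost and stability.* Induction on partial sums, using $UU^*+oo^*\preceq I$, gives
$$\sum_tp_tp_t^*\preceq\Pi.\tag{9}$$
Hence $\sum_t\varphi(\tilde w_t)^2\le\sum_t\varphi(w_t)^2$ for every $\varphi$, and so $J(\tilde w)\le J(w)$.

By (9), $p_t\to0$. So $\Pi U$ is stable on the span of the $p_t$, to which we restrict $\xi$. For any stabilizing gain $K_0$, the rule $a_t=a[\xi_t]+K_0(z_t-z[\xi_t])$ produces the same trajectory with a stable closed loop.

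*Step 3: the peak.* Let $e_k(t)=|p_t^k|^2$ and $y_k(t)=\sqrt{2^ke_k(t)/n}$. By (7) and Cauchy–Schwarz,
$$\|\tilde w_t\|\le\sqrt n\sum_ky_k(t).$$
At $t=0$ only stage $0$ is present, and $\|\tilde w_0\|\le1$. Let $t\ge1$, so that $e_0(t)=0$. From (9) we have $\sum_ue_k(u)\le n$ for every $k$. From (8) we have, for $k\ge1$,
$$e_k(t)\le2^{1-k}\sum_{j=1}^t(1-\delta_k)^{j-1}e_{k-1}(t-j).\tag{10}$$
These give $y_k^2\le2$, at all times and for all $k$. Inserting this bound for stage $k-1$ into (10) gives $y_k(t)^2\le8t/2^k$.

We also need decay for $t\gg2^k$, when $1\le k<L$. Put $m_k=(\sum_uu^2e_k(u))^{1/2}$, so that $m_0=0$. The geometric law $\delta_k(1-\delta_k)^{j-1}$ has second moment at most $2\cdot4^k$. By (10) and Minkowski's inequality,
$$m_k\le\sqrt2\,m_{k-1}+2\cdot2^k\sqrt n,\qquad\text{and hence}\qquad m_k\le7\cdot2^k\sqrt n.$$
Moreover $j(1-\delta_k)^{(j-1)/2}\le(1-\sqrt{1-\delta_k})^{-1}\le2^{k+1}$. Write $t=(t-j)+j$ and apply Minkowski's inequality to (10) once more. This yields
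$$t\sqrt{e_k(t)}\le2^{(1-k)/2}\big(m_{k-1}+2^{k+1}\sqrt n\big),$$
so $y_k(t)\le8\cdot2^k/t$.

With $x=2^k/t$, we have shown that $y_k(t)\le\min\{8x,\sqrt2,\sqrt{8/x}\}$ for $k<L$. The terms with $x\le1/8$ sum to at most $2$. At most five terms have $1/8<x\le4$. The terms with $x>4$ sum to less than $5$. Adding $y_L(t)\le\sqrt2$ gives a total below $7+6\sqrt2<16$. □

*Proof of Proposition 3.* Let $t_j=M^{2j-1}$. The reference uses $a_j(t)=0$ for $t_j\le t<t_{j+1}$, and $a_j(t)=x_j(t)$ at all other times. Its peak is at most one, and $\tau\le t_{k+1}\le M^{n+1}$. Since $\|x_j\|_{\ell^2}^2=M^{2j}$,
$$J(w)=\sum_j\Big(1-|\lambda_j|^{2t_j}+|\lambda_j|^{2t_{j+1}}+\frac1M\Big)\le\frac{3k}{M}\le\frac{2n}{M}.$$

Take a policy with cost at most $\beta J(w)$ and peak $\alpha$. We may assume $N<n$ and $\alpha\le n/2$, since otherwise there is nothing to prove. The cost bound gives
$$\frac{\|a_j\|_{\ell^2}}{\|x_j\|_{\ell^2}}\le\sqrt{\frac{2\beta n}{M}}\le\frac1{3nC}.\tag{11}$$

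Because $B=0$, the closed-loop eigenvalues are those of $A$ together with those of $\Lambda$. Call $j$ *good* if the open sector $\pi(j-1)/k<\arg\zeta<\pi j/k$ contains no eigenvalue of $\Lambda$. The real matrix $\Lambda$ has at most $N/2$ eigenvalues in the upper half-plane. So at least $k-N/2$ indices are good.

Fix a good $j$. Every other closed-loop eigenvalue $\nu$ lies outside its sector, so $|\lambda_j-\nu|\ge|\lambda_j|\sin(\pi/2k)\ge1/n$. Define
$$h(\zeta)=\prod_{\nu\ne\lambda_j}\frac{\zeta-\nu}{\lambda_j-\nu},$$
counting multiplicities. The absolute coefficients of each factor sum to $(1+|\nu|)/|\lambda_j-\nu|\le2n+1$. Thus $h$ has degree below $2n$, its absolute coefficients sum to at most $C$, and $h(\lambda_j)=1$.

Let $S$ be the shift, $(Sy)(t)=y(t+1)$. By Cayley–Hamilton, $(S-\lambda_j)h(S)a_j=0$. Hence $h(S)a_j=cx_j$ for a scalar $c$, and (11) gives $|c|\le1/(3n)$. The sequence $v_j=x_j-a_j$ therefore satisfies $h(S)v_j=(1-c)x_j$.

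Consider the average $\mathcal A(y)=M^{-1}\sum_{t<M}\lambda_j^{-t}y(t)$. We have $\mathcal A(x_j)=1$, $|\lambda_j|^M\ge1-1/M$ and $|v_j(t)|\le n/2$. For $s<2n$, the sums defining $\mathcal A(S^sv_j)$ and $\lambda_j^s\mathcal A(v_j)$ differ in $2s$ terms, each of modulus at most $n/M$. Therefore
$$|1-c-\mathcal A(v_j)|\le\frac{4n^2C}{M}\le\frac1{3n}.$$
It follows that
$$\frac1M\sum_{t<M}|v_j(t)|\ge\Big(1-\frac1M\Big)\Big(1-\frac2{3n}\Big)\ge1-\frac1n.$$
Sum this over the good indices, whose number lies between $(n-1-N)/2$ and $n/2$. The result is $\alpha\ge(n-1-N)/2-1/2$. □

*Proof of Proposition 4.* For $\varepsilon\in\{-1,0,1\}^k$, let $\chi_\varepsilon(t)=\exp(it\sum_j\varepsilon_j\theta_j)$ and $|\varepsilon|=\sum_j|\varepsilon_j|$. By uniqueness of balanced ternary expansions, these are the $P$ distinct characters of $\mathbb Z/P\mathbb Z$. Define
$$\phi(t)=\sum_j\cos\theta_jt,\qquad F_y(t)=\prod_j(1+y\cos\theta_jt)=\sum_\varepsilon(y/2)^{|\varepsilon|}\chi_\varepsilon(t).$$
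Over one period, the Riesz product $F_y$ has mean $1$, and $F_y\phi$ has mean $ky/2$.

Let $\mu(t)=(1-r)r^t$. Let $\nu$ be the law of $t+s$, where $t\sim\mu$ and $s$ is independent and uniform on $\{0,\dots,P-1\}$. Then $\nu$ is uniform modulo $P$, and
$$\sum_t|\mu(t)-\nu(t)|\le2P(1-r)=\frac1{8k}.\tag{12}$$
Solving (4) shows that every finite-cost trajectory has $x_j(0)=\sum_t\mu(t)e^{-i\theta_jt}a_t$. In particular,
$$\sum_t\mu(t)a_t\phi(t)=X:=\sum_j\operatorname{Re}x_j(0).\tag{13}$$

*Step 1: the reference.* Let $T=16kP$. Take $a_t=\frac12\operatorname{Im}F_{i/\sqrt k}(t)$ for $t<T$, and $a_t=0$ afterwards. Then $|a_t|\le\sqrt e/2<1$. Define $x_j(0)$ by the formula preceding (13). The state reaches zero at time $T$, so this is a reference with $\tau\le T$. Periodicity, (12) and $|\phi|\le k$ give
$$X\ge(1-r^T)\Big(\frac{\sqrt k}{4}-\frac18\Big)\ge\frac{\sqrt k}{13}.$$

*Step 2: Fourier coefficients of a linear policy.* Now let $a_t$ be the input of a policy with memory $N$, finite cost and peak $\alpha$. Put $D=n+N$ and $\hat a_\varepsilon=\sum_t\nu(t)a_t\chi_\varepsilon(t)$. The closed loop has dimension $D$, so the matrix
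$$E_{ts}=\sqrt{\mu(t)/P}\;a_{t+s}\qquad(t\ge0,\ 0\le s<P)$$
has rank at most $D$. Its Frobenius norm is at most $\alpha$, so its singular values sum to at most $\alpha\sqrt D$.

We have $\hat a_\varepsilon=u_\varepsilon^\top Ev_\varepsilon$, where $u_\varepsilon(t)=\sqrt{\mu(t)}\chi_\varepsilon(t)$ and $v_\varepsilon(s)=\chi_\varepsilon(s)/\sqrt P$. The vectors $v_\varepsilon$ are orthonormal. Each residue class modulo $P$ has $\mu$-mass at most $2/P$, so the matrix with columns $u_\varepsilon$ has operator norm at most $\sqrt2$. Applying Cauchy–Schwarz to each term of the singular value decomposition of $E$ gives
$$\sum_\varepsilon|\hat a_\varepsilon|\le2\alpha\sqrt D.\tag{14}$$

*Step 3: a derivative bound.* Consider the real polynomial
$$g(y)=\sum_t\nu(t)a_tF_y(t)=\sum_\varepsilon(y/2)^{|\varepsilon|}\hat a_\varepsilon .$$
For $y\in[-1,1]$ we have $F_y\ge0$, so $|g(y)|\le\alpha$. Let $d=\lceil\frac12\log_2D\rceil$, so that $1\le d\le\log_2D$. By (14), the terms of degree above $d$ contribute at most $\alpha$ on $[-1,1]$. The truncation of $g$ to degree $d$ is therefore bounded there by $2\alpha$.

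Bernstein's inequality states that $|p'(0)|\le d\max_{[-1,1]}|p|$ for every polynomial $p$ of degree at most $d$. Hence $|g'(0)|\le2d\alpha$. On the other hand, $g'(0)=\sum_t\nu(t)a_t\phi(t)\ge X-\alpha/8$, by (12) and (13). Thus
$$\frac{\sqrt k}{13}\le\frac{17}{8}\,\alpha\log_2D,$$
and $k\ge n/3$ gives the claim. □
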